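# ON EXTREME MATRICES WITH FEW FRACTIONAL EIGENVALUES AND THE LIMITS OF EIGENVALUE CLUSTERING

Claude

*Autonomous unpublished manuscript*

Pataki's bounds on ranks and eigenvalue multiplicities allow a number of exceptional eigenvalues proportional to the square root of the number of equations. We determine, up to constant factors, how far they can be improved when two clusters are permitted and the extreme point may be chosen.

Intersect the set of symmetric matrices $U$ with $I\succeq U\succeq 0$ and integer trace $k$ with $m$ arbitrary hyperplanes. Suppose that some matrix in the intersection has $k$ largest eigenvalues summing to $k-D$, where $D>0$. We prove that some extreme point then has at most $1+4m/D$ eigenvalues other than $0$ and $1$. Consequently, every affine family of symmetric $n$ by $n$ matrices of codimension $c$ has a member with $O(1+c/n)$ distinct eigenvalues. Examples show that both orders of magnitude are best possible.

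For singular values we obtain the sharp leading constant. A linear space of real or complex $n$ by $n$ matrices of codimension $c\le n^2/8$ contains a nonzero matrix whose largest singular value has multiplicity at least $n-c/(n-\sqrt c)$. If $c<n$, the space contains a unitary matrix; in the real case we assume $n\ne3,5$.

## 1. Introduction.

For a symmetric $n$ by $n$ matrix $B$, let $f_k(B)$ be the sum of its $k$ largest eigenvalues, where $1\le k<n$. It is the maximum of $B\bullet U=\operatorname{tr}BU$ over

$$\mathcal U_k=\{U \mid I\succeq U\succeq0,\ I\bullet U=k\},$$

the convex hull of the orthogonal projections of rank $k$. Side constraints lead to the set

$$\Phi=\{U\in\mathcal U_k\mid A_i\bullet U=b_i\ (i=1,\dots,m)\}. \tag{1.1}$$

Such sets are the feasible regions of semidefinite relaxations of problems over projections. They also occur in the dual of the eigenvalue-optimization problem

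$$\operatorname{Min}\{f_k(A(x)) : x\in\mathbb R^m\},\qquad A(x)=A_0+\sum_{i=1}^m x_iA_i. \tag{$EV_k$}$$

Call an eigenvalue *fractional* if it lies strictly between $0$ and $1$. Let $\delta(U)$ be the number of fractional eigenvalues of $U$, counted with multiplicity, and write $t(r)=r(r+1)/2$. The perturbation argument of Pataki (1998) shows that every extreme point of $\Phi$ satisfies

$$t(\delta(U))\le m+1. \tag{1.2}$$

This form of the bound is due to Tantipongpipat et al. (2019, Corollary 2.1). The underlying rank bound was also found by Barvinok (1995). It was lowered by one in a boundary case by Barvinok (2001), and strengthened for programs without a strictly feasible point by Im and Wolkowicz (2021).

The same square root governs the known results on clustering. Let $I,A_1,\dots,A_m$ be linearly independent, and put $c=t(n)-m-1$. When $m>k(n-k)$, Theorem 4.3 of Pataki (1998) leaves at most $2\sqrt c$ eigenvalues outside the cluster of $\lambda_k$ at an extreme optimal solution of $(EV_k)$. Friedland and Loewy (1976) had proved a bound of this order for the largest eigenvalue in a linear space. Hinrichs, Prochno, and Vybíral (2021, Lemma 2.3) showed that a space of real square matrices of codimension $c<n^2$ has a nonzero member whose largest singular value has multiplicity at least $n-\lfloor\sqrt c\rfloor$.

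Our aim is to replace the square root by a quotient, and to show that one cannot go further. Define the *depth* of $U_0\in\mathcal U_k$ as $k-f_k(U_0)$. This concave function vanishes exactly at the projections, and equals $k(n-k)/n$ at the center $(k/n)I$. We prove that if $\Phi$ contains a point of depth $D>0$, then *some* extreme point satisfies

$$\delta(U)\le 1+4m/D. \tag{1.3}$$

Nothing is assumed about the matrices $A_i$. The bound improves on (1.2) once $D$ exceeds a constant multiple of $\sqrt m$. In that range there are instances in which every feasible matrix has at least $\lfloor m/(4D)\rfloor$ fractional eigenvalues.

It follows that every affine family has a member in which all but $O(1+c/n)$ eigenvalues equal either the largest or the smallest one. When $c=o(n^2)$, this member has at most $3+(2+o(1))c/n$ distinct eigenvalues. On the other hand, there are families whose members all have more than $c/n$ distinct eigenvalues. Both the second cluster and the choice of the point are needed: the square root is unavoidable for a single cluster, and also at the optimal solutions of $(EV_k)$.

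The proof of (1.2) counts the straight lines along which a feasible matrix can move. We also count curves along which its eigenvectors rotate. At a maximizer of a suitable sum of the functions $f_j$, every pair of eigenvectors that is ordered in the same way by the matrix and by its Lagrange multiplier uses up one equation. A deep feasible point forces many such pairs. Second-order conditions have been combined with dimension counts in the study of low-rank factorizations; see Burer and Monteiro (2005) and Boumal, Voroninski, and Bandeira (2020). The rank threshold in that work is of square-root order.

Section 2 contains the second-order count. In §3 we prove (1.3), with a refinement and matching examples. Affine families are the subject of §4. In §5 we turn to singular values, where several of the bounds become exact.

**Notation and preliminaries.**

*Linear algebra.* The space of real symmetric matrices of order $n$ is $\mathcal S^n$. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in decreasing order, and $f_0=0$. We write $[K,U]=KU-UK$. We use Ky Fan's inequality: any $j$ diagonal entries of $B$ sum to at most $f_j(B)$.

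*Semidefinite programming.* We need the following optimality condition. See Overton and Womersley (1993), or apply complementary slackness to Theorem 3.3 of Pataki (1998).

LEMMA 1.1. *If $U$ maximizes $B\bullet U$ over $\mathcal U_k$, then $B=zI+V-W$ for a real $z$ and matrices $V,W\succeq0$ with $V(I-U)=0$ and $WU=0$.*

## 2. A second-order count at a maximizer.

Fix $U_0\in\Phi$. Let $s$ be the largest integer with $t(s)\le m+1$, and define

$$J=\{j\mid 1\le j\le n-1,\ |j-k|\le s-2\},\qquad F=\sum_{j\in J}f_j,\qquad w_i=|\{j\in J\mid j\ge i\}|.$$

Then $2s\ge|J|=w_1\ge\dots\ge w_n=0$, and $w_j-w_{j+1}=1$ for $j\in J$. With $G=\operatorname{Diag}w$, in any orthonormal basis we have

$$F(X)\ge G\bullet X\qquad(X\in\mathcal S^n). \tag{2.1}$$

Equality holds if $X$ is diagonal with decreasing entries.

To avoid constraint qualifications we use a quadratic penalty, as in McShane (1973). For $\rho>0$ consider

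$$\operatorname{Max}\{F(U)-P(U) : U\in\mathcal U_k\},\qquad P(U)=\frac\rho2\sum_{i=1}^m(A_i\bullet U-b_i)^2. \tag{2.2}$$

Throughout this section, $U$ is an optimal solution of (2.2) of largest Frobenius norm, and $\delta=\delta(U)$.

LEMMA 2.1. *There are a matrix $M\in\operatorname{span}\{I,A_1,\dots,A_m\}$ and an orthonormal basis in which $U=\operatorname{Diag}u$ with $u_1\ge\dots\ge u_n$ and $M=\operatorname{Diag}d$, such that the following hold.*

1. *$M-\nabla P(U)$ is a multiple of $I$, and $M\bullet(U-U_0)\ge0$.*
2. *We have $d_i\le|J|$ if $u_i=1$; $d_i=w_i$ if $0<u_i<1$; and $d_i\ge0$ if $u_i=0$.*

PROOF. Diagonalize $U$ with decreasing entries. By (2.1), $U$ also maximizes the smooth function $G\bullet X-P(X)$ over $\mathcal U_k$. Hence it maximizes $(G-\nabla P(U))\bullet X$ there. Take $z,V,W$ from Lemma 1.1 and put

$$M=\nabla P(U)+zI=G-V+W.$$

The matrix $V$ is supported on the block where $u_i=1$, and $W$ on the block where $u_i=0$. A change of basis inside these two blocks diagonalizes $M$ and leaves $U$ unchanged. This gives part 2. Since $U$ and $U_0$ have the same trace,

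$$M\bullet(U-U_0)=\rho\sum_i(A_i\bullet U-b_i)^2\ge0.\qquad\square$$

We keep this basis, and call an index $i$ fractional if $u_i$ is. Let

$$E=\{(i,l)\mid u_i>u_l,\ d_i>d_l,\ i\text{ and }l\text{ are not both fractional}\}.$$

LEMMA 2.2. *If $\delta>0$, then*

$$t(\delta)+|E|\le m+1. \tag{2.3}$$

PROOF. Consider pairs $(K,Z)$ of the following kind. The matrix $K$ is skew-symmetric and supported on the positions in $E$ and their transposes. The matrix $Z$ is symmetric, has trace zero, and is supported on the fractional block. These pairs form a space of dimension $|E|+t(\delta)-1$. If (2.3) fails, there is a nonzero pair for which $Y_1=Z+[K,U]$ satisfies

$$A_i\bullet Y_1=0\qquad(i=1,\dots,m).$$

For small $|\epsilon|$, the matrix

$$U(\epsilon)=e^{\epsilon K}(U+\epsilon Z)e^{-\epsilon K}=U+\epsilon Y_1+\epsilon^2Y_2+O(\epsilon^3)$$

belongs to $\mathcal U_k$, where $Y_2=[K,Z]+\frac12[K,[K,U]]$. Both $Y_1$ and $Y_2$ have trace zero.

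We have $M\bullet Y_1=0$, and $[K,U]$ has zero diagonal. Hence $G\bullet Z=M\bullet Z=0$, and (2.1) gives

$$F(U(\epsilon))=F(U+\epsilon Z)\ge F(U).$$

The supports of $K$ and $Z$ are disjoint, so $[K,Z]$ has zero diagonal. The $i$th diagonal entry of $\frac12[K,[K,U]]$ is $\sum_lK_{il}^2(u_l-u_i)$. Therefore

$$\begin{aligned}
P(U(\epsilon))-P(U)&=\epsilon^2M\bullet Y_2+O(\epsilon^3)\\
&=-\epsilon^2\sum_{(i,l)\in E}K_{il}^2(u_i-u_l)(d_i-d_l)+O(\epsilon^3).
\end{aligned}$$

If $K\ne0$, this contradicts the optimality of $U$. If $K=0$, then $Z\ne0$, and $P$ is constant along $U+\epsilon Z$. In that case both $U\pm\epsilon Z$ are optimal, and one of them has larger Frobenius norm than $U$. This contradicts the choice of $U$. □

## 3. Bounding the number of fractional eigenvalues.

Inequality (2.3) differs from (1.2) by the term $|E|$. We now use the depth of $U_0$ to take advantage of this term. Put

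$$D=k-f_k(U_0),\qquad \theta=\lambda_k(U_0),\qquad \mu=\max\{\theta,1-\theta\}\le1. \tag{3.1}$$

LEMMA 3.1. *Let $U$ be as in §2. If $D>0$ and $\delta>0$, then $2\le\delta\le s\le\sqrt{2m}$, and*

$$(\delta-1)D\le\mu\bigl(m+t(\delta-2)\bigr)+\frac{2sm}D. \tag{3.2}$$

PROOF. Let the fractional indices be $p+1,\dots,p+\delta$. As $U$ has trace $k$, we have $p<k<p+\delta$, so $\delta\ge2$. Lemma 2.2 gives $\delta\le s$. Since $s\ge2$, the inequality $s^2+s\le2m+2$ gives $s^2\le2m$.

Each $j$ with $p+1\le j\le p+\delta-1$ satisfies $|j-k|\le\delta-2$, and so lies in $J$. Thus $d_{p+1},\dots,d_{p+\delta}$ are consecutive decreasing integers. They span an interval $T\subseteq[0,|J|]$ of length $\delta-1$.

For real $z$ define

$$\alpha(z)=|\{i\mid u_i>0,\ d_i>z\}|,\qquad \beta(z)=|\{i\mid u_i<1,\ d_i\le z\}|,$$

$$\psi(z)=\sum_{i:\ d_i\le z}\bigl((U_0)_{ii}-u_i\bigr).$$

We bound $\alpha$ and $\beta$ by Lemma 2.2, bound $\psi$ in terms of them, and then integrate.

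*Bounds on $\alpha$ and $\beta$.* Suppose $i$ is counted by $\alpha(z)$ and $l$ by $\beta(z)$. Then either $(i,l)\in E$, or $i<l$ are both fractional. By (2.3),

$$\alpha(z)\beta(z)\le|E|+t(\delta-1)\le m. \tag{3.3}$$

Next let $d_{j+1}<z<d_j$, where $j$ and $j+1$ are fractional. Every fractional index is counted exactly once in $\alpha(z)+\beta(z)$. Any other index $i$ counted by $\alpha(z)$ gives a pair $(i,j+1)\in E$. Any other index $l$ counted by $\beta(z)$ gives a pair $(j,l)\in E$. Different values of $j$ give different pairs, so

$$\int_T(\alpha+\beta)\,dz\le\delta(\delta-1)+|E|\le m+t(\delta-2). \tag{3.4}$$

*Bounds on $\psi$.* Fix $z$, and let $r$ be the number of indices with $d_i\le z$. The sum of the corresponding $u_i$ is at least $k-\alpha$, and also at least $r-\beta$. Hence

$$\psi\le f_r(U_0)-\max\{k-\alpha,\ r-\beta\}.$$

Since $f_r(U_0)\le\min\{k,r\}$, we obtain

$$\psi\le\min\{\alpha,\beta\}. \tag{3.5}$$

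We also have $f_r(U_0)\le k-D+\theta(r-k)$. The maximum above is at least $(1-\theta)(k-\alpha)+\theta(r-\beta)$, so

$$\psi\le(1-\theta)\alpha+\theta\beta-D. \tag{3.6}$$

If $\psi(z)>0$, then $\max\{\alpha,\beta\}>D$ by (3.6). Together with (3.3) and (3.5), this shows that

$$\psi(z)\le m/D\quad\text{for all }z. \tag{3.7}$$

*Integration.* Since $U$ and $U_0$ have the same trace, $\psi$ has bounded support, and

$$\int_{\mathbb R}\psi\,dz=\sum_id_i\bigl(u_i-(U_0)_{ii}\bigr)=M\bullet(U-U_0)\ge0.$$

By part 2 of Lemma 2.1, $\beta(z)=0$ for $z<0$, and $\alpha(z)=0$ for $z\ge|J|$. So $\psi\le0$ outside $[0,|J|]$ by (3.5). The integral over $[0,|J|]\setminus T$ is at most $2sm/D$ by (3.7). The integral over $T$ is at most $\mu(m+t(\delta-2))-(\delta-1)D$ by (3.4) and (3.6). Adding the three contributions proves (3.2). □

THEOREM 3.2. *Suppose that the set $\Phi$ in (1.1) contains a matrix $U_0$ of depth $D>0$, and define $\mu$ by (3.1). Then $\Phi$ has an extreme point $U$ with*

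$$\delta(U)\le1+\frac mD\,\min\Bigl\{4,\ \mu+\frac{8\sqrt m}D\Bigr\}. \tag{3.8}$$

PROOF. We first verify (3.8) for the solution of (2.2) chosen in §2. We may assume $\delta>0$. Put $y=s/D$, so that $5y\le8\sqrt m/D$.

Suppose $y\le1$. Substituting $t(\delta-2)\le(\delta-1)s/2$ in (3.2) gives

$$\delta-1\le\frac mD\cdot\frac{\mu+2y}{1-y/2}\le\frac mD(\mu+2y)(1+y)\le\frac mD(\mu+5y).$$

For every $y$ we also have

$$\delta\le s\le\frac{2m}s=\frac mD\cdot\frac2y.$$

The first estimate for $y\le1$ and the second for $y>1$ give the factor $\mu+8\sqrt m/D$. The first for $y\le\frac12$ and the second for $y>\frac12$ give the factor $4$.

Now let $\rho\to\infty$. The solutions satisfy $P(U)\le F(U)-F(U_0)$, and the right-hand side is bounded. Hence they have a limit point $\bar U\in\Phi$. The function $\delta$ is lower semicontinuous, so $\bar U$ satisfies (3.8).

Finally, write $\bar U$ as a convex combination of extreme points of $\Phi$ with positive weights. Each of them is zero on $\ker\bar U$ and is the identity on $\ker(I-\bar U)$. So each has at most $\delta(\bar U)$ fractional eigenvalues. □

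COROLLARY 3.3. *Let $m\ge1$, and let $U_0\in\Phi$ have depth $D>0$.*

1. *If $D\ge m+8\sqrt m$, then $\Phi$ contains a projection of rank $k$.*
2. *Let $U^*$ minimize $C\bullet U$ over $\Phi$, and let $0<\epsilon\le1$. Then some $U\in\Phi$ satisfies*

$$C\bullet(U-U^*)=\epsilon\,C\bullet(U_0-U^*),\qquad\delta(U)\le1+\frac{4(m+1)}{\epsilon D}.$$

PROOF. In part 1, (3.8) gives $\delta(U)<2$, and the integer trace excludes $\delta(U)=1$. For part 2, the matrix $(1-\epsilon)U^*+\epsilon U_0$ has depth at least $\epsilon D$ by concavity. Add an equation fixing the objective at its value for this matrix, and apply Theorem 3.2. □

REMARK 3.4. The quotient $m/D$ cannot be improved. Let $n=2k$ and $m\le n^2$, and put $r=\lfloor m/n\rfloor$. At most $m$ equations force the first $r$ rows of $U$ to equal those of $\frac12I$. The matrix $U_0=\frac12I$ is feasible, with $D=n/4$ and $\mu=\frac12$. Every feasible $U$ has the eigenvalue $\frac12$ at least $r$ times. Hence

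$$\Bigl\lfloor\frac m{4D}\Bigr\rfloor\le\min_{U\in\Phi}\delta(U)\le1+\frac m{2D}\Bigl(1+\frac{16\sqrt m}D\Bigr).$$

For $D\ll m\ll D^2$, the two sides differ by a factor of $2+o(1)$.

REMARK 3.5. A depth of order $\sqrt m$ is necessary for any improvement of (1.2). For $s\ge2$, take $n=s$ and $k=\lfloor s/2\rfloor$, and force $U=(k/n)I$ by $m=t(s)-1$ equations. The only feasible matrix has $s$ fractional eigenvalues, and its depth is about $s/4$.

Moreover, no amount of depth improves (1.2) for *all* extreme points. Let $s$ be even and $n=2k=2p+s$. Use $t(s)-1$ equations to make the middle $s$ by $s$ block of $U$ scalar. Then $\frac12I$ is feasible, and its depth grows with $p$. Yet $I_p\oplus\frac12I_s\oplus0_p$ is an extreme point attaining (1.2).

## 4. Clustering of eigenvalues in affine families.

Let $n\ge2$ and $A(x)=A_0+\sum_{i=1}^mx_iA_i$. Adding a multiple of $I$ changes no multiplicity, so we assume that $I,A_1,\dots,A_m$ are linearly independent. We call $c=t(n)-m-1$ the *codimension* of the family.

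THEOREM 4.1. *Consider any family of codimension $c$ and any integer $k$ with $1\le k\le n/2$. Put*

$$\Delta=1+\frac ck\,\min\Bigl\{8,\ 1+\frac{32\sqrt c}k\Bigr\}.$$

*Then there is an $x\in\mathbb R^m$ such that at most $\Delta$ eigenvalues of $A(x)$, counted with multiplicity, differ from both $\lambda_1(A(x))$ and $\lambda_n(A(x))$. These two eigenvalues have multiplicities at least $k-\Delta$ and $n-k-\Delta$, respectively.*

PROOF. Let $L=\operatorname{span}\{I,A_1,\dots,A_m\}$. For small $\epsilon>0$, the matrix

$$U_0=\frac knI+\epsilon\Bigl(A_0-\frac{I\bullet A_0}nI\Bigr)$$

lies in $\mathcal U_k$. The set $\Phi=\mathcal U_k\cap(U_0+L)$ has the form (1.1) with $c$ equations.

As $\epsilon\to0$, we have $D\to k(n-k)/n\ge k/2$ and $\mu/D\to1/k$. The right-hand side of (3.8) therefore tends to a limit that is at most $\Delta$. Since $\delta$ takes integer values, for small enough $\epsilon$ there is a $U\in\Phi$ with $\delta(U)\le\Delta$.

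This matrix has at least $k-\Delta$ eigenvalues equal to $1$, and at least $n-k-\Delta$ equal to $0$. As $U\in\epsilon A_0+L$, we can write $U=\epsilon A(x)+zI$ for some $x$ and $z$, and the claim follows. □

Let $q(n,c)$ be the least integer $q$ such that every family of codimension $c$ in $\mathcal S^n$ has a member with at most $q$ distinct eigenvalues. The bounds recalled in §1 give $q(n,c)=O(\sqrt c)$. The true order is $1+c/n$.

THEOREM 4.2. *Let $1\le c\le t(n)-2$ and $k=\lfloor n/2\rfloor$. Then*

$$\min\Bigl\{n,\ 1+\Bigl\lceil\frac c{n-1}\Bigr\rceil\Bigr\}\le q(n,c)\le3+\frac ck\,\min\Bigl\{8,\ 1+\frac{32\sqrt c}k\Bigr\}. \tag{4.1}$$

PROOF. The upper bound follows from Theorem 4.1. For the lower bound, let $q$ be the left-hand side of (4.1). Consider the matrices $B\in\mathcal S^n$ with

$$B_{i,i+1}=1\quad(i\le q-1),\qquad B_{ij}=0\quad(i\le q-2,\ j\ge i+2).$$

These are at most $1+(q-2)(n-1)\le c$ equations, and none involves the diagonal. So their solution set contains a family of codimension exactly $c$.

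Let $e^1,\dots,e^n$ be the unit vectors. For $0\le j\le q-2$, the vector $B^je^1$ is $e^{j+1}$ plus a combination of $e^1,\dots,e^j$. The $q$th coordinate of $B^{q-1}e^1$ is $1$. Hence $e^1,Be^1,\dots,B^{q-1}e^1$ are linearly independent. The minimal polynomial of $B$ thus has degree at least $q$, and $B$, being symmetric, has at least $q$ distinct eigenvalues. □

This example uses the unique shortest path argument from the inverse eigenvalue problem for graphs; see Ahmadi et al. (2013).

REMARK 4.3. One cluster is not enough. Let $r\le n-1$ and $t(r)\le c$. Impose the $t(r)$ equations $B_{ij}=1$ for $j-i=n-r$ and $B_{ij}=0$ for $j-i>n-r$. For every $z$, the upper right $r$ by $r$ submatrix of $B-zI$ is triangular with unit diagonal. So in this family of band matrices every eigenvalue has multiplicity at most $n-r$, and $r$ can be taken close to $\sqrt{2c}$.

REMARK 4.4. The point $x$ in Theorem 4.1 cannot in general be an optimal solution of $(EV_k)$, because Pataki's multiplicity bound is attained. For $m>k(n-k)$, that bound allows $i+j$ eigenvalues outside the cluster, where $i<k$, $j<n-k$, and $t(i)+t(j)\le c$.

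Given such $i$ and $j$, let $A_0$ be diagonal. Let its first $i$ entries be distinct and positive, its last $j$ entries distinct and negative, and the others zero. Put

$$U=I_i\oplus\frac{k-i}{n-i-j}I_{n-i-j}\oplus0_j,\qquad N=\mathbb RI+(\mathcal S^i\oplus0\oplus\mathcal S^j).$$

The space $N\cap U^\perp$ has dimension $t(i)+t(j)\le c$. We can therefore choose $A_1,\dots,A_m$ to span an $m$-dimensional subspace of $U^\perp$ that meets $N$ only in $0$.

Then $f_k(A(x))\ge A(x)\bullet U=f_k(A_0)$. By Lemma 1.1, equality forces $A(x)\in N$, and hence $x=0$. The unique optimal matrix is thus $A_0$, which has $i+j+1$ distinct eigenvalues.

## 5. Multiplicity of the largest singular value.

Pataki (1998, §6) also studies the clustering of eigenvalues in absolute value. Singular values are a special case, since the eigenvalues of $\left[\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right]$ are $\pm\sigma_i(A)$. In this case our method gives the sharp leading constant.

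Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and set $\gamma=0$ or $\gamma=1$ accordingly. Let $L$ be a linear subspace of $\mathbb F^{n\times n}$ of codimension $c$ over $\mathbb F$. We write

$$A\bullet B=\operatorname{Re}\operatorname{tr}A^*B,\qquad\|A\|=\sigma_1(A),\qquad\|A\|_*=\sum_i\sigma_i(A).$$

Let $\Pi$ be the orthogonal projection onto $L^\perp$. For $\|A\|\le1$, let $\nu(A)$ be the number of singular values of $A$ below $1$. The counterpart of (2.2) is

$$\operatorname{Max}\Bigl\{\|A\|_*-\frac\rho2\,\Pi A\bullet\Pi A : \|A\|\le1\Bigr\}. \tag{5.1}$$

For $d\in\mathbb R^n$, let $e(d)$ be the number of pairs $i<l$ with $d_i+d_l>0$, and let $b(d)$ be the number of positive entries.

LEMMA 5.1. *Let $A$ be an optimal solution of (5.1) of largest Frobenius norm, and let $\nu=\nu(A)$. Then there is a vector $d\in\mathbb R^n$, with all entries at most $1$ and at least $\nu$ entries equal to $1$, such that*

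$$\sum_id_i\ge n-\|A\|_*,\qquad t(\nu)+e(d)+\frac\gamma2\bigl(b(d)-\nu\bigr)\le c. \tag{5.2}$$

*In particular, $\nu^2\le c$.*

PROOF. Multiplying $L$ by unitary matrices on both sides, we may assume $A=\operatorname{Diag}\sigma$. Put $M=\rho\Pi A$. We have $\|X\|_*\ge I\bullet X$, with equality at $A$. As in Lemma 2.1, it follows that $A$ maximizes $(I-M)\bullet X$ over $\|X\|\le1$. Thus $(I-M)\bullet A=\|I-M\|_*$.

Take a singular value decomposition $I-M=\sum_j\tau_jp_jq_j^*$ with all $\tau_j>0$. The last equality forces $Aq_j=p_j$. As these are unit vectors, $q_j\in\ker(I-A)$ and $p_j=q_j$. After a unitary change of basis within $\ker(I-A)$, we therefore have $M=\operatorname{Diag}d$. Here all $d_i\le1$, and $d_i=1$ on the set $S=\{i\mid\sigma_i<1\}$. Since $M\bullet A\ge0$,

$$\sum_id_i=M\bullet A+\sum_{i\in S}(1-\sigma_i)\ge n-\|A\|_*.$$

Consider pairs $(K,Z)$ of matrices over $\mathbb F$ of the following kind. The matrix $Z$ is supported on $S\times S$. The matrix $K$ satisfies $K^*=-K$, and is supported on the positions $(i,l)\notin S\times S$ with $d_i+d_l>0$, diagonal positions included. These pairs form a space of real dimension

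$$(1+\gamma)\bigl(t(\nu)+e(d)\bigr)+\gamma\bigl(b(d)-\nu\bigr).$$

The real codimension of $L$ is $(1+\gamma)c$. So if the second inequality in (5.2) fails, some nonzero pair satisfies $Y_1=Z+KA+AK\in L$.

For small $|\epsilon|$, the matrix $A(\epsilon)=e^{\epsilon K}(A+\epsilon Z)e^{\epsilon K}$ is feasible in (5.1). Its first-order coefficient is $Y_1$. The diagonal of $KA+AK$ has zero real part, so

$$I\bullet Z=M\bullet Z=M\bullet Y_1=0.$$

Hence $\|A(\epsilon)\|_*=\|A+\epsilon Z\|_*\ge\|A\|_*$.

The second-order coefficient is

$$Y_2=KZ+ZK+KAK+\tfrac12(K^2A+AK^2),$$

in which $KZ+ZK$ has zero diagonal. The penalty term changes by $\epsilon^2M\bullet Y_2+O(\epsilon^3)$, where

$$M\bullet Y_2=-\frac12\sum_{i,l}|K_{il}|^2(d_i+d_l)(\sigma_i+\sigma_l).$$

This is negative if $K\ne0$, contradicting optimality. If $K=0$, both $A\pm\epsilon Z$ are optimal, contradicting the choice of $A$. This proves (5.2). Finally, $e(d)\ge t(\nu-1)$ gives $\nu^2\le c$. □

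Bounding $e(d)$ from below is a variant of the case of pairs in the problem of Manickam and Singhi (1988). We need the following version.

LEMMA 5.2. *Let $q\ge0$ be an integer, $N=n+q+1$, and $q<\nu\le N/2$. Suppose that $d_1\ge\dots\ge d_n$, that $d_1=\dots=d_\nu=1$, and that $\sum_id_i>q$. Then there is an integer $i$ with $\nu\le i\le N/2$ and $d_i+d_{N-i}>0$, and*

$$e(d)\ge\varphi(i):=iN-\tfrac12(3i^2+i). \tag{5.3}$$

*Consequently,*

$$t(\nu)+e(d)\ge\min\bigl\{\nu(N-\nu),\ t(\nu)+\tfrac18N(N-2)\bigr\}. \tag{5.4}$$

PROOF. We have $d_{q+1}+\dots+d_n>0$, and the map $i\mapsto N-i$ permutes these indices. So $d_i+d_{N-i}>0$ for some $i$ with $q<i\le N/2$. If $i<\nu$, we may replace $i$ by $\nu$, because $d_\nu=d_i$ and $d_{N-\nu}\ge d_{N-i}$.

Every pair $j<l$ with $j\le i$ and $l\le N-i$ now has a positive sum. There are $t(i-1)+i(N-2i)=\varphi(i)$ such pairs. Since $\varphi$ is concave, $\varphi(i)\ge\min\{\varphi(\nu),\varphi(N/2)\}$, which gives (5.4). □

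THEOREM 5.3. *Let $L\subseteq\mathbb F^{n\times n}$ be a linear subspace of codimension $c$.*

1. *If $c\le n^2/8$, then $L$ contains a matrix $A$ with $\|A\|=1$ such that, with $\nu=\nu(A)$,*

$$\nu\le\sqrt c,\qquad\nu(n+1-\nu)\le c,\qquad\|A\|_*\ge n-\lfloor c/n\rfloor. \tag{5.5}$$

*In particular, $\sigma_1(A)$ has multiplicity at least $n-c/(n-\sqrt c)$.*

2. *Suppose $c<n$. If $\mathbb F=\mathbb C$, then $L$ contains a unitary matrix. If $\mathbb F=\mathbb R$ and $n\notin\{3,5\}$, then $L$ contains an orthogonal matrix.*

PROOF. Take $A$, $\nu$ and $d$ from Lemma 5.1, with $d$ sorted in decreasing order. In both parts $c\le n^2/4$, so $\nu\le\sqrt c\le n/2$. In particular $\|A\|=1$.

As $\rho\to\infty$, these matrices have a limit point in $L$. The function $\nu(\cdot)$ is lower semicontinuous, and $\nu(n+1-\nu)$ is increasing for $\nu\le n/2$. It therefore suffices to show, for each $\rho$, that (5.5) holds in part 1 and that $\nu=0$ in part 2. We may assume $\nu\ge1$, so that $\sum_id_i>0$.

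PROOF OF 1. For every $q\ge0$, the second term of the minimum in (5.4) is at least $1+(n^2-1)/8>c$. So whenever Lemma 5.2 applies, (5.2) gives

$$\nu(n+q+1-\nu)\le c.$$

The choice $q=0$ yields the second inequality in (5.5).

Now take $q=\lfloor c/n\rfloor$, and suppose $n-\|A\|_*>q$. Then $\nu\ge q+1$ and $\sum_id_i>q$, so Lemma 5.2 applies. It gives $c\ge\nu(n+q+1-\nu)\ge(q+1)n>c$, a contradiction.

PROOF OF 2. Apply Lemma 5.2 with $q=0$. By (5.2), $\varphi(i)\le c-1\le n-2$. On the other hand,

$$\varphi(i)-(n-1)=\tfrac12(i-1)(2n-3i-2).$$

For $1\le i\le(n+1)/2$, the right-hand side is negative only if $(n,i)$ is $(3,2)$ or $(5,3)$. This gives a contradiction for all other $n$, over either field.

In the two remaining cases $\varphi(i)=n-2$. Also $i=N-i$, so $d_i>0$ and $b(d)\ge2$. If $\mathbb F=\mathbb C$, then (5.2) gives

$$c\ge n-2+t(\nu)+\tfrac12\bigl(b(d)-\nu\bigr)>n-1,$$

again a contradiction. □

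REMARK 5.4. Let $q=\lfloor c/n\rfloor$, and take a subspace of codimension $c$ whose members have $q$ prescribed zero rows. Each member has rank at most $n-q$. Hence the bound on $\|A\|_*$ in (5.5) and the condition $c<n$ in part 2 are both exact. The bound on $\nu$ is asymptotically exact for $n\ll c\ll n^2$. It is exact whenever $c\le n^2/8$ and $c<(q+1)(n-q)$, since (5.5) then forces $\nu\le q$.

A theorem of Flanders (1962) gives an invertible matrix in every subspace of codimension less than $n$. Apart from the two excluded real orders, part 2 shows that this matrix can be taken to be unitary.

REMARK 5.5. Theorem 5.3 and Remark 5.4 give

$$\min_{\operatorname{codim}L\le c}\ \max_{0\ne A\in L}\frac{\|A\|_*}{\|A\|}=n-\Bigl\lfloor\frac cn\Bigr\rfloor\qquad(0\le c\le n^2/8).$$

The left-hand side is the $(c+1)$st Gelfand number of the identity map from the operator norm to the trace norm. It was determined up to constant factors by Hinrichs and Michels (2005). See also Hinrichs, Prochno, and Vybíral (2021), where the example with zero rows supplies the upper bound.

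REMARK 5.6. We have not closed the asymptotic factor of $2$ in Remark 3.4 and in (4.1). Nor do we know whether multiplicity $n-\lfloor c/n\rfloor$ can be reached for every $c$ in the setting of Theorem 5.3. Finally, (2.2) and (5.1) are nonconvex problems, so our results assert existence only, and we claim no polynomial-time algorithm.

## References

Ahmadi, B., F. Alinaghipour, M. S. Cavers, S. Fallat, K. Meagher, S. Nasserasr (2013). Minimum number of distinct eigenvalues of graphs. *Electron. J. Linear Algebra* **26** 673–691.

Barvinok, A. (1995). Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.* **13** 189–202.

Barvinok, A. (2001). A remark on the rank of positive semidefinite matrices subject to affine constraints. *Discrete Comput. Geom.* **25** 23–31.

Boumal, N., V. Voroninski, A. S. Bandeira (2020). Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. *Comm. Pure Appl. Math.* **73** 581–608.

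Burer, S., R. D. C. Monteiro (2005). Local minima and convergence in low-rank semidefinite programming. *Math. Programming* **103** 427–444.

Flanders, H. (1962). On spaces of linear transformations with bounded rank. *J. London Math. Soc.* **37** 10–16.

Friedland, S., R. Loewy (1976). Subspaces of symmetric matrices containing matrices with a multiple first eigenvalue. *Pacific J. Math.* **62** 389–399.

Hinrichs, A., C. Michels (2005). Approximation numbers of inclusions between Schatten classes. *Rend. Circ. Mat. Palermo (2) Suppl.* **76** 395–411.

Hinrichs, A., J. Prochno, J. Vybíral (2021). Gelfand numbers of embeddings of Schatten classes. *Math. Ann.* **380** 1563–1593. arXiv:2011.06554.

Im, J., H. Wolkowicz (2021). A strengthened Barvinok–Pataki bound on SDP rank. *Oper. Res. Lett.* **49** 837–841.

Manickam, N., N. M. Singhi (1988). First distribution invariants and EKR theorems. *J. Combin. Theory Ser. A* **48** 91–103.

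McShane, E. J. (1973). The Lagrange multiplier rule. *Amer. Math. Monthly* **80** 922–925.

Overton, M. L., R. S. Womersley (1993). Optimality conditions and duality theory for minimizing sums of the largest eigenvalues of symmetric matrices. *Math. Programming* **62** 321–357.

Pataki, G. (1998). On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* **23** 339–358.

Tantipongpipat, U., S. Samadi, M. Singh, J. Morgenstern, S. Vempala (2019). Multi-criteria dimensionality reduction with applications to fairness. *Advances in Neural Information Processing Systems* **32**. arXiv:1902.11281.
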